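\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{printed}{Published statement}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\title{KOALA Revisited: A Short Convergence Proof with Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KOALA is a stochastic optimizer derived from the Kalman filter. Its
convergence theorem states that the empirical risk converges and that its
gradient norm is asymptotically at most a threshold $g$. For losses that are
bounded below, we prove the published statement in three lines, by showing
that its hypotheses cannot be met. For general losses it is false. We
therefore prove the same conclusion under corrected hypotheses, for both
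published targets, in about one page. The proof needs no analysis of the
covariance recursion, no upcrossing argument and no convergence theorem for
gradient methods. For the original algorithm we assume that the gradient noise
is at most $g$, and we show that no larger bound suffices. If the learning
rate is delayed by one iteration, this assumption is not needed.
\end{abstract}

\section{Introduction}

Neural networks are usually trained by stochastic gradient descent (SGD), and
many optimizers try to choose its learning rate automatically. KOALA, proposed
by Davtyan et al.~\cite{koala}, obtains the learning rate from a Kalman filter
that observes the minibatch loss. Theorem~1 of~\cite{koala} concerns the basic
version, KOALA-V. It asserts that the empirical risk $\hat L(x_k)$ converges
and that $\limsup_k|\nabla\hat L(x_k)|\le g$, where $g$ is the gradient norm
below which updates are skipped. The argument outlined there bounds the filter
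covariance from both sides and builds on the convergence theory of Bertsekas
and Tsitsiklis~\cite{bt}.

We give a direct argument, but the statement has to be corrected first. As
printed, it is vacuously true for losses that are bounded below and false in
general. It remains false if its lower bound on the gradients is read only as
a description of the skipping rule. Thus, beyond the vacuous case, we do not
prove the published statement, and no such proof exists. Our main theorem
obtains its entire conclusion under additional hypotheses, and counterexamples
show why they are there.

\noindent\textbf{This note contributes the following:}
1) A proof of the published statement for losses that are bounded below
(Proposition~\ref{p:vac}) and a counterexample for general losses
(Proposition~\ref{p:gain});
2) One short proof of its conclusion, both for KOALA-V with gradient noise at
most $g$ and for a delayed variant without this restriction
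(Theorem~\ref{t:main});
3) Examples showing that the noise bound is optimal
(Proposition~\ref{p:sharp}) and that the multiplicative target needs a
boundedness condition even without noise (Proposition~\ref{p:blow}).

\section{Prior Work}

\noindent\textbf{Convergence of SGD.}
Bertsekas and Tsitsiklis~\cite{bt} show, for descent directions perturbed by
centered noise, that either the objective tends to $-\infty$ or it converges
and its gradient tends to zero. For bounded gradients, Li and
Orabona~\cite{lo} reach a vanishing gradient by a shorter route, which combines
the descent inequality with a lemma on sequences quoted
from~\cite{alber,mairal}. Theirs is the closest argument to ours. We replace
the quoted lemma by one inequality for the cube of the gradient norm. This is
a discrete form of a known proof that a square-integrable function with
bounded derivative tends to zero~\cite{tao}.

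\noindent\textbf{Biased Step Sizes.}
A learning rate that depends on the current minibatch can bias the update.
This is known for AdaGrad~\cite{lo}, Polyak step sizes~\cite{orvieto} and
clipping~\cite{koloskova}, and it is the mechanism behind
Propositions~\ref{p:gain} and~\ref{p:sharp}. We take from~\cite{lo} the idea of
removing the bias by a one-step delay.

\noindent\textbf{Thresholds and Noise.}
The principle that an inexact gradient can be trusted while its norm exceeds
its error underlies the stopping rules of Polyak et al.~\cite{pks}. Mukherjee
and Liu~\cite{ml} prove almost sure convergence of clipped SGD when the
clipping threshold exceeds a uniform noise bound. Our noise condition is the
analogue for skipping.

\noindent\textbf{Kalman Optimizers.}
KOALA++~\cite{kpp} uses a richer covariance model. Abdi et al.~\cite{abdi}
give finite-time bounds for a fading-memory version of KOALA in policy
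optimization, which is a different statement. We know of no other proof or
correction of the theorem in~\cite{koala}. Its proof is deferred to
supplementary material that we have not seen, so our comparison refers to the
outline in the main text.

\section{KOALA as a Gradient Method}

Let $\ell_1,\dots,\ell_m:\mathbb R^n\to\mathbb R$ be continuously
differentiable sample losses, and write
\[
\hat L=\frac1m\sum_{i=1}^m\ell_i,\qquad
\hat L_\C=\frac1{|\C|}\sum_{i\in\C}\ell_i,\qquad
\hat L_k=\hat L_{\C_k}.
\]
The nonempty sets $\C_1,\C_2,\dots$ are independent and identically
distributed, and $E[\hat L_k(x)]=\hat L(x)$ for every $x$. Uniform subsets of
a fixed size are an example. A \emph{minibatch} is a set $\C$ that is drawn
with probability $p_\C>0$. Hence $\nabla\hat L=\sum_\C p_\C\nabla\hat L_\C$.
The \emph{gradient noise} is
\[
\sigma=\sup_{x,\,\C}|\nabla\hat L_\C(x)-\nabla\hat L(x)|.
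\]
A \emph{schedule} is a deterministic sequence $\varepsilon_k\ge0$ with
$\sum\varepsilon_k=\infty$ and $\sum\varepsilon_k^2<\infty$. The initial point
$x_0$ is fixed. If it is drawn independently at random, we condition on it.

\subsection{The Learning Rate}

Algorithm~\ref{alg} with $\gamma_k=\eta_k$ is KOALA-V, including the skipping
rule from the convergence section of~\cite{koala}. We call the choice
$\gamma_k=\eta_{k-1}$ the \emph{delayed variant}.

\begin{algorithm}[ht]
\caption{KOALA-V ($\gamma_k=\eta_k$) and its delayed variant
($\gamma_k=\eta_{k-1}$)}\label{alg}
\begin{algorithmic}
\STATE Fix $x_0$, $P_0\ge0$ and $Q,R,g>0$, and set $\eta_0=0$
\FOR{$k=1,2,\dots$}
\STATE $\hat P_k=P_{k-1}+Q$;\quad $h_k=\nabla\hat L_k(x_{k-1})$
\IF{$|h_k|\ge g$}
\STATE $\displaystyle
\eta_k=\frac{\hat P_k\,(\hat L_k(x_{k-1})-\hat L_k^{\rm target})}
{\hat P_k|h_k|^2+R}$;\quad
$\displaystyle P_k=\frac{R\hat P_k}{\hat P_k|h_k|^2+R}$
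\ELSE
\STATE $\eta_k=0$;\quad $P_k=\hat P_k$
\ENDIF
\STATE $x_k=x_{k-1}-\gamma_kh_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The two targets of~\cite{koala}, evaluated at the predicted state $x_{k-1}$,
are
\[
\text{(a)}\quad \hat L_k^{\rm target}=\hat L_k(x_{k-1})-\varepsilon_k,
\qquad\qquad
\text{(b)}\quad \hat L_k^{\rm target}=(1-\varepsilon_k)\hat L_k(x_{k-1}).
\]
Put $r_k=1$ for (a) and $r_k=\hat L_k(x_{k-1})$ for (b). Since
$\hat P_k\ge Q$,
\begin{equation}\label{eq:rate}
\eta_k=\frac{\varepsilon_kr_k}{|h_k|^2+\rho_k}\,\mathbf 1\{|h_k|\ge g\},
\qquad 0<\rho_k=\frac R{\hat P_k}\le\frac RQ .
\end{equation}
The convergence proof uses nothing else about the filter. In particular, it
does not matter whether a skipped step sets $P_k=\hat P_k$ or $P_k=P_{k-1}$.

\subsection{The Published Guarantee}

In our notation, Theorem~1 of~\cite{koala} makes the following claim.

\begin{printed}
Suppose that $\nabla\hat L$ is Lipschitz and that
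$0<g\le|\nabla\hat L_k(x)|\le G$ for all $x$ and $k$. Then, for either target
and any schedule, KOALA-V satisfies
\begin{equation}\label{eq:goal}
\hat L(x_k)\text{ has a finite limit}\qquad\text{and}\qquad
\limsup_{k\to\infty}|\nabla\hat L(x_k)|\le g.
\end{equation}
\end{printed}

\begin{proposition}\label{p:vac}
If the sample losses are bounded below, these hypotheses are contradictory.
The published statement is then vacuously true.
\end{proposition}

\begin{proof}
The continuous function $\hat L_1(x)+g\sqrt{1+|x|^2}$ tends to $+\infty$ as
$|x|\to\infty$, so it has a minimizer $y$. Its gradient vanishes there, which
gives $|\nabla\hat L_1(y)|=g|y|/\sqrt{1+|y|^2}<g$.
\end{proof}

This is the standard perturbation argument behind Ekeland's
principle~\cite{ekeland}. It shows that a useful theorem must drop the global
lower bound on the gradients and deal with the skipped steps.

\section{Convergence Analysis}

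The proof has three steps. The descent inequality makes the risk converge. The
gradient norm then converges because its cube has summable increments. Finally,
a positive limit forces the iterates to converge, and this limit point must
have small minibatch gradients.

We quote one result, the local form of the $L^2$ martingale convergence
theorem~\cite[Section~12.13]{williams}. Let $\F_k$ be generated by
$\C_1,\dots,\C_k$.
\begin{quote}
(M) If $u_k$ is square integrable and $\F_k$-measurable with
$E[u_k\mid\F_{k-1}]=0$, then $\sum u_k$ converges almost surely on the event
$\{\sum E[u_k^2\mid\F_{k-1}]<\infty\}$.
\end{quote}
Square integrability is automatic here, because each $\F_k$ is finite.

\begin{theorem}\label{t:main}
Let $\nabla\hat L$ be $\Lambda$-Lipschitz and let $|\nabla\hat L_\C(x)|\le G$
for all $x$ and all minibatches $\C$. With any schedule, run either
\begin{itemize}
\item[(i)] KOALA-V, assuming $\sigma\le g$, or
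\item[(ii)] the delayed variant, with no further assumption on $\sigma$.
\end{itemize}
For target (a), assume that $\hat L$ is bounded below. Then \eqref{eq:goal}
holds almost surely. For target (b), assume that all $\ell_i\ge0$. Then
\eqref{eq:goal} holds almost surely on the event
$\{\sup_k\hat L(x_k)<\infty\}$. In both cases the upper limit in
\eqref{eq:goal} is a limit.
\end{theorem}

The event for target (b) cannot be enlarged, since a convergent sequence is
bounded. We isolate the last step of the proof because we use it again later.

\begin{lemma}\label{l:stop}
Let $|\nabla\hat L_\C|\le G$ for all minibatches and, for target (b), let all
$\ell_i\ge0$. For either algorithm, almost surely on $\{\sum\eta_k<\infty\}$,
the iterates converge to a point $x_*$ with $|\nabla\hat L_\C(x_*)|\le g$ for
every minibatch $\C$.
\end{lemma}

\begin{proof}
By (M), $\sum\varepsilon_k(\mathbf 1\{\C_k=\C\}-p_\C)$ converges almost surely.
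So, almost surely, $\sum_{k:\,\C_k=\C}\varepsilon_k=\infty$ for each of the
finitely many minibatches. Fix such a run with $\sum\eta_k<\infty$. Since
$|x_k-x_{k-1}|\le G\gamma_k$ and $\sum\gamma_k=\sum\eta_k$, the iterates have
a limit $x_*$.

Suppose that $|\nabla\hat L_\C(x_*)|>g$. For target (b) this implies
$\hat L_\C(x_*)>0$, because the gradient of a nonnegative function vanishes at
its zeros. By continuity there is $c>0$ such that $|h_k|\ge g$ and $r_k\ge c$
for all large $k$ with $\C_k=\C$. For these $k$, \eqref{eq:rate} gives
$\eta_k\ge c\,\varepsilon_k/(G^2+R/Q)$. This contradicts $\sum\eta_k<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $d_k=\nabla\hat L(x_{k-1})$ and $t_k=|d_k|\le G$. For target (b) we work
on the stated event, and we have $0\le r_k\le m\hat L(x_{k-1})$. Thus $r_k$ is
bounded for both targets. As $0\le\eta_k\le\varepsilon_kr_k/g^2$, we get
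$\sum\gamma_k^2<\infty$.

\smallskip\noindent\emph{Step 1: the risk converges.} We first show that
\begin{equation}\label{eq:align}
\gamma_k\langle d_k,h_k\rangle\ge\tfrac12\gamma_kt_k^2-u_k,
\qquad\text{where $\textstyle\sum u_k$ converges almost surely.}
\end{equation}
In case (i) take $u_k=0$. If $\gamma_k\ne0$, then $|h_k|\ge g\ge|h_k-d_k|$,
and so
\[
2\langle d_k,h_k\rangle=t_k^2+|h_k|^2-|h_k-d_k|^2\ge t_k^2 .
\]
In case (ii) take $u_k=\gamma_k\langle d_k,d_k-h_k\rangle$. Here $\gamma_k$
and $d_k$ are $\F_{k-1}$-measurable and $E[h_k\mid\F_{k-1}]=d_k$. Hence
$E[u_k\mid\F_{k-1}]=0$ and $E[u_k^2\mid\F_{k-1}]\le4G^4\gamma_k^2$, so (M)
applies.

The Lipschitz bound gives
$\hat L(x+v)\le\hat L(x)+\langle\nabla\hat L(x),v\rangle+\frac\Lambda2|v|^2$.
With $v=-\gamma_kh_k$ and \eqref{eq:align},
\begin{equation}\label{eq:desc}
\hat L(x_k)\le\hat L(x_{k-1})-\tfrac12\gamma_kt_k^2+e_k,
\qquad e_k=u_k+\tfrac12\Lambda G^2\gamma_k^2 .
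\end{equation}
The series $\sum e_k$ converges. So $\hat L(x_k)-\sum_{j\le k}e_j$ is bounded
below, and it decreases by at least $\frac12\gamma_kt_k^2$ at step $k$.
Therefore $\hat L(x_k)$ has a finite limit and $\sum\gamma_kt_k^2<\infty$.

\smallskip\noindent\emph{Step 2: the gradient norm converges.} We have
$|t_{k+1}-t_k|\le\Lambda G\gamma_k$. The identity
$b^3-a^3=3a^2(b-a)+(b+2a)(b-a)^2$ then yields
\[
|t_{k+1}^3-t_k^3|\le3\Lambda G\,\gamma_kt_k^2+3\Lambda^2G^3\gamma_k^2 .
\]
The right side is summable. Hence $t_k^3$ converges, and $t_k$ has a limit $t$.

\smallskip\noindent\emph{Step 3: the limit is at most $g$.} If $t>0$, then
$\sum\gamma_kt_k^2<\infty$ forces $\sum\eta_k=\sum\gamma_k<\infty$. By
Lemma~\ref{l:stop},
$t=|\nabla\hat L(x_*)|\le\sum_\C p_\C|\nabla\hat L_\C(x_*)|\le g$.
\end{proof}

\noindent\textbf{Checking boundedness for target (b).}
The event $\{\sup_k\hat L(x_k)<\infty\}$ is certain when the losses are
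bounded. In case (i) it is also certain for small schedules. Indeed, with
$B=\Lambda G^2m^2/(2g^4)$, inequality \eqref{eq:desc} gives
$\hat L(x_k)\le\hat L(x_{k-1})+B\varepsilon_k^2\hat L(x_{k-1})^2$. If
$4B\hat L(x_0)\sum\varepsilon_k^2\le1$, induction gives
$\hat L(x_k)\le2\hat L(x_0)$ for all $k$.

\section{Ablations}

We now remove, one at a time, the lower bound on the risk, the bound on the
noise and the boundedness condition for target (b). All examples use KOALA-V
with $n=1$ and with minibatches of one uniformly drawn sample.

Two of them use the following observation. Suppose that $x_k\to+\infty$ and
$x_k-x_{k-1}\to0$. Then every value $\phi(y)$ of a continuous $2\pi$-periodic
function is a limit point of $\phi(x_k)$. To see this, take the first iterate
beyond $y+2\pi j$ and let $j\to\infty$.

\smallskip\noindent\textbf{Lower bound on the risk.}
Take $m=1$, $\hat L(x)=x$, $g=\frac12$ and $G=1$. The published hypotheses hold
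and $\sigma=0$. Yet $|\hat L'(x_k)|=1>g$ for all $k$, so the published
statement fails for both targets.

\smallskip\noindent\textbf{Bias from the Kalman gain.}
Assuming that $\hat L$ is bounded below does not repair the published
statement. The gain gives large gradients too little weight, even when no step
is skipped.

\begin{proposition}\label{p:gain}
Let $\ell_1(x)=\ell_2(x)=2+2\sin x-3x$ and $\ell_3(x)=2+2\sin x+6x$, so that
$\hat L(x)=2+2\sin x\ge0$. The published hypotheses hold with $g=1$ and $G=8$.
For target (a), $R\le Q$ and any schedule, both parts of \eqref{eq:goal} fail
almost surely.
\end{proposition}

\begin{proof}
We have $\ell_1'=\ell_2'\in[-5,-1]$ and $\ell_3'\in[4,8]$ everywhere. By
\eqref{eq:rate},
\[
x_k-x_{k-1}=-\varepsilon_k\frac{h_k}{h_k^2+\rho_k},\qquad 0<\rho_k\le1 .
\]
Hence $|x_k-x_{k-1}|\le\varepsilon_k\to0$. Let $Y_k=-\frac14$ if sample $3$ is
drawn and $Y_k=\frac5{26}$ otherwise. Since $s/(s^2+1)\ge\frac5{26}$ on $[1,5]$
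and $1/s\le\frac14$ on $[4,8]$, we have $x_k-x_{k-1}\ge\varepsilon_kY_k$. Now
$E[Y_k]=\frac7{156}>0$, and $\sum\varepsilon_k(Y_k-E[Y_k])$ converges almost
surely by (M). So $x_k\to+\infty$. By the observation, $\hat L(x_k)$ has both
$0$ and $4$ as limit points, and $\limsup|\hat L'(x_k)|=2>g$.
\end{proof}

\noindent\textbf{Size of the noise.}
The skipping rule introduces a second bias. It can destroy convergence as soon
as $\sigma$ exceeds $g$, even for positive, bounded and smooth losses. So the
constant in case (i) is optimal.

\begin{proposition}\label{p:sharp}
Let $0<g<A\le\frac43g$ and $K>g$. There are positive, smooth, $2\pi$-periodic
sample losses with $\sigma=A$ that have the following property. For both
targets, any schedule and any $x_0,P_0,Q,R$, almost surely $\hat L(x_k)$ has no
limit and $\limsup|\hat L'(x_k)|=K$.
\end{proposition}

\begin{proof}
Put $\delta=(A-g)/2\le g/6$ and $\psi(x)=-\frac A2(\sin x+\frac12\sin2x)$.
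Since $\cos x+\cos2x=2(\cos x+\frac14)^2-\frac98$,
\[
-A=\psi'(0)\le\psi'(x)\le\tfrac9{16}A\le\tfrac34g .
\]
Choose $m\ge3$ so large that $\psi'<-g-\delta$ on $[-\pi/m,\pi/m]$. Take a
smooth $2\pi$-periodic bump function $\beta\ge0$ with maximum $1$ and mean
$\delta/(K+\delta)$. Then $\delta-(K+\delta)\beta$ has mean zero, so it has a
periodic primitive $F$, which we shift so that $F\ge A$. Thus $F'\le\delta$ and
$\max|F'|=K$. Define
\[
\ell_i(x)=F(x)+\psi(x+2\pi i/m),\qquad i=1,\dots,m .
\]
These losses are positive because $|\psi|\le\frac34A$. The shifts of $\psi$ sum
to zero because $m\ge3$. Hence $\hat L=F$ and $\sigma=A$.

At every point, some $\ell_i'$ is smaller than $-g$, by the choice of $m$. So
Lemma~\ref{l:stop} gives $\sum\eta_k=\infty$ almost surely. On the other hand,
every $\ell_i'$ is at most $\delta+\frac34g<g$. Each step that is not skipped
therefore has $h_k\le-g$, and $x_k-x_{k-1}\ge g\eta_k$ for all $k$. Thus
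$x_k\to+\infty$. The increments tend to zero by \eqref{eq:rate}, as $r_k$ and
$h_k$ are bounded. Apply the observation to $F$ and $F'$.
\end{proof}

\noindent\textbf{Boundedness for target (b).}
With the multiplicative target, a growing loss can cancel the decay of the
schedule.

\begin{proposition}\label{p:blow}
For target (b), it is possible that $\hat L(x_k)\to\infty$ with $m=1$ (so
$\sigma=0$), a positive loss with bounded Lipschitz derivative, and no skipped
step.
\end{proposition}

\begin{proof}
Let $\hat L(x)=x-\frac1\pi\sin2\pi x$ for $x\ge\frac56$, and
$\hat L(x)=\hat L(\frac56)$ otherwise. This function is positive. Its
derivative is bounded and Lipschitz, because $1-2\cos2\pi x$ vanishes at
$\frac56$. At each integer $j\ge1$ we have $\hat L(j)=j$ and $\hat L'(j)=-1$.
Take $g=\frac12$, $P_0=Q=1$, $R=2$, $x_0=3$ and $\varepsilon_k=2/(k+2)$. If
$x_{k-1}=k+2$ and $P_{k-1}=1$, then $\hat P_k=2$, $h_k=-1$ and
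$\varepsilon_kr_k=2$. This gives $\eta_k=1$, $P_k=1$ and $x_k=k+3$. By
induction, $\hat L(x_k)=k+3$ for all $k$.
\end{proof}

\section{Conclusions}

The published convergence theorem for KOALA-V is vacuous for losses that are
bounded below and false in general. Its conclusion holds when the risk is
bounded below and the gradient noise does not exceed the skipping threshold.
For the multiplicative target we also require nonnegative losses and a risk
that stays bounded along the run. The noise bound is optimal, and a one-step
delay of the learning rate removes it. One short argument covers all these
cases, and the only property of the covariance it needs is $\hat P_k\ge Q$.

\end{document}
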